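# Beyond Chains: Exact Formulas and Tight Limits for the Worst-Case Reliability of Agent Workflows

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem gives the exact worst-case risk of a chain of self-interested services over all approximate coarse correlated equilibria, and leaves richer dependency graphs open. We treat every directed graph in which each service has one check, requiring its own effort and that of its prerequisites. A single recurrence determines the worst risk within a factor $e/(e-1)$. Improving this factor is NP-hard, even with two prerequisites per service. On an acyclic graph with positive tolerances, the recurrence is exact for all bonuses if and only if the reachability order has no odd crown. On every graph, it is exact when the risk is below the smallest check weight, and it gives the exact worst probability that any check fails. We then allow arbitrary families of conjunctive checks. Worst risk is computable in near-linear arithmetic time if each check involves at most two services. With three, it is NP-hard to approximate within $2^{n^{1-\zeta}}$ for any fixed $\zeta>0$. Finally, for positive tolerances, joint design of cuts and bonuses has a fully polynomial approximation scheme on oriented forests.

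## 1 Introduction

A principal who pays services for a shared success must allow for correlated and slightly suboptimal play. StructPay (Anonymous, 2026) measures a contract by its largest failure probability over approximate coarse correlated equilibria (CCE). Its main theorem computes this risk when the workflow is a disjoint union of directed paths. That paper lists richer graphs, feedback loops and scalable optimization as future work. Two obstacles stand in the way.

**Problem 1: merging branches.** On a path, the worst equilibrium nests all failures. At a merge, failures on different branches do more harm when they are disjoint. Different merges can then demand incompatible correlations, so the worst cases of individual checks need not occur together.

**Problem 2: mutual dependence.** If services have individual checks as well as joint ones, incentives pass in both directions. The graph no longer supplies an order for a recurrence.

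We resolve the first problem by charging each failure to a service at which it originates. We resolve the second for pairwise checks, and show that it is intractable beyond them. Our contributions are:

- **Risk on every workflow graph.** One formula is always within $e/(e-1)$ of the worst risk. We identify the acyclic graphs on which it is exact for all bonuses (Theorem 1).
- **Exact risk with feedback.** A second formula is exact for all systems of one-service and two-service checks (Theorem 2). Each of these two theorems contains the path formula.
- **Matching hardness.** Unless P = NP, the factor $e/(e-1)$ cannot be lowered, and no efficient algorithm extends Theorem 2 to three-service checks (Theorem 3).
- **Design with positive tolerances.** For risk targets below the smallest weight, one convex program gives optimal bonuses on any acyclic workflow (Corollary 4). For every target, joint design on oriented forests has a fully polynomial approximation scheme (Theorem 5).

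## 2 Related work

**Team production and robust contracts.** Hidden effort in teams is studied by Holmström (1982), Winter (2004) and Babaioff et al. (2012). Dütting et al. (2025) and Ezra et al. (2026) compare the principal's utility under CCE and pure equilibria. The closest work is Anonymous (2026). We take from it the model, the deviation inequality for a first shirker, and the use of equilibria in which everyone downstream of a shirker also shirks. The new task here is to correlate failures across branches.

**Contagion and network coordination.** Bounding the spread of rare events through incentive constraints goes back at least to the critical path theorem of Kajii and Morris (1997). Farhadi and Chli (2027) use a common-threshold coupling for information design with pairwise complementarities and node-additive objectives. Theorem 2 uses the same coupling. Our objective has edge terms that this coupling minimizes for given marginals, so showing that it maximizes risk needs a different argument.

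**Correlation and complexity.** Optimizing over correlated equilibria is hard in many succinct games (Papadimitriou and Roughgarden, 2008). The constant $e/(e-1)$ is the familiar correlation gap of coverage functions (Agrawal et al., 2012). We show that it survives incentive constraints without compounding along the graph. Babichenko and Barman (2016) prove the corresponding hardness for concave closures of monotone submodular functions, and Theorem 3(a) transfers a coverage form of that hardness to equilibria. Our exactness proof uses the theory of balanced matrices (Berge, 1972; Fulkerson et al., 1974).

## 3 Problem setup

Service $i\in[n]$ either works ($a_i=1$), at cost $c_i>0$, or shirks ($a_i=0$). A *check system* consists of nonempty sets $C_1,\dots,C_m\subseteq[n]$ with positive weights $d_k$ summing to one. For bonuses $b\ge0$, put

$$p(a)=\sum_k d_k\prod_{j\in C_k}a_j,\qquad u_i(a)=b_ip(a)-c_ia_i .$$

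Check $k$ *fails* if some member of $C_k$ shirks. Given tolerances $\varepsilon\ge0$, a distribution $\mu$ on $\{0,1\}^n$ is an *$\varepsilon$-CCE* if

$$\mathbb E_\mu[u_i(r,a_{-i})-u_i(a)]\le\varepsilon_i\qquad(i\in[n],\ r\in\{0,1\}).$$

We call the deviations $r=1$ and $r=0$ *switching on* and *switching off*. The $\varepsilon$-CCE form a nonempty polytope, and the *worst risk* $\mathcal R$ is the maximum of $\mathbb E_\mu[1-p(a)]$ over it.

A *workflow* is given by a directed graph $G$ on $[n]$ without self-loops. It has one check $C_i=\{i\}\cup P_i$ per service, where the *prerequisites* $P_i$ are the in-neighbors of $i$. An *oriented forest* is any orientation of an undirected forest.

In *joint design*, the principal may cut each edge $j\to i$ at a price $\rho_{ji}\ge0$. She minimizes her *commitment*, the cut prices paid plus $\sum_i b_i$, subject to $\mathcal R\le\delta$ for a given $\delta\in(0,1)$.

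We write $x(S)=\sum_{j\in S}x_j$ and $d_{\min}=\min_k d_k$. Computational inputs are rationals in binary.

## 4 Tracing failures to their origins

Fix a workflow, and let $y_i=b_id_i-c_i$. Let $A_i$ consist of $i$ and all services with a directed path to $i$, and let $A_i^-=A_i\setminus\{i\}$. Call $i$ *lost* if some $j\in A_i$ has $y_j\le0$ or lies on a directed cycle. Otherwise call $i$ *live*.

**The origin recurrence.** Live services have live prerequisites and induce an acyclic graph. Put $x_i=\infty$ for lost services, and for live ones define in topological order

$$x_i=\frac{\varepsilon_i+c_i\,x(A_i^-)}{y_i}.\tag{1}$$

This number bounds the probability that $i$ shirks while everyone upstream works. Set

$$X_i=x(A_i),\qquad Q_i=\min\{1,X_i\},\qquad \widehat{\mathcal R}=\sum_i d_iQ_i .$$

On a path, these $Q_i$ are those of Anonymous (2026). Evaluation takes $O(n(n+|E(G)|))$ arithmetic operations. On an oriented forest it takes $O(n)$, because there $x(A_i^-)=\sum_{j\in P_i}X_j$.

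**Inverting the recurrence.** If $G$ is acyclic and $\varepsilon>0$, every $x\in(0,\infty)^n$ arises from exactly one bonus vector, namely

$$b_i=\frac{\varepsilon_i+c_i\,x(A_i)}{d_ix_i}.\tag{2}$$

**The obstruction.** An *odd crown* consists of services $j_1,\dots,j_k$ and $i_1,\dots,i_k$, with $k\ge3$ odd, such that

$$j_t\in A_{i_s}\iff t\in\{s,s+1\}\pmod k .$$

Oriented forests have no odd crown. Nor do acyclic graphs whose reachability order is series-parallel (Appendix B.3).

## 5 The risk and cost of cooperation on general graphs

**Workflow risk.** Our main result describes how $\widehat{\mathcal R}$ relates to the true worst risk.

**Theorem 1 (Worst-case reliability of every workflow).** *Take any workflow, positive costs and weights, and nonnegative bonuses and tolerances.*

*(a) We have*
$$(1-1/e)\,\widehat{\mathcal R}\ \le\ \sum_i d_i(1-e^{-X_i})\ \le\ \mathcal R\ \le\ \widehat{\mathcal R}.$$

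*(b) If $G$ has no odd crown, then $\mathcal R=\widehat{\mathcal R}$. Conversely, if $G$ is acyclic and has an odd crown, then for all positive $c,d,\varepsilon$ some bonus vector gives $\mathcal R<\widehat{\mathcal R}$.*

*(c) For every $T\subseteq[n]$, the maximum over $\varepsilon$-CCE of the probability that some check in $T$ fails is $\min\{1,x(\bigcup_{i\in T}A_i)\}$.*

*(d) If $\mathcal R<d_{\min}$, then $\mathcal R=\widehat{\mathcal R}$.*

Taking $T=[n]$ in (c) gives an exact whole-task guarantee on every graph.

**Why merges matter.** Consider $1\to3\leftarrow2$ with $d_i=1/3$, $c_i=1$, $b_i=6$ and $\varepsilon_i=1/20$. Then $x=(1,1,3)/20$ and $\mathcal R=7/60$. If the shirking events of services 1 and 2 are nested, the proof of Lemma 6 bounds the risk by $5/60$. Nested equilibria therefore miss the worst case already with three services.

**Feedback.** A cycle in a workflow makes its members lost. Cycles matter more when services also have checks of their own. A system with all $|C_k|\le2$ has the form

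$$p(a)=\sum_i w_ia_i+\sum_{i<j}w_{ij}a_ia_j ,$$

with $w_i\ge0$, $w_{ij}=w_{ji}\ge0$ and $w_{ii}=0$. Define

$$g_i(q)=(b_iw_i-c_i)q_i+b_i\sum_j w_{ij}(q_i-q_j)^+ .$$

**Theorem 2 (Exact risk for pairwise checks).** *For all $b,\varepsilon\ge0$, the set $\{q\in[0,1]^n: g_i(q)\le\varepsilon_i\text{ for all }i\}$ has a coordinatewise greatest element $\bar q$, and*

$$\mathcal R=\sum_i w_i\bar q_i+\sum_{i<j}w_{ij}\max\{\bar q_i,\bar q_j\}.$$

*This value is computable in $O((n+m)\log n)$ arithmetic operations. It is attained by drawing $\theta$ uniformly from $(0,1)$ and letting $i$ work exactly when $\theta>\bar q_i$.*

**Computational limits.** Both theorems stop at a complexity barrier.

**Theorem 3 (Hardness).** *Fix $0<\zeta<1/10$.*

*(a) It is NP-hard to distinguish $\mathcal R\ge1-\zeta$ from $\mathcal R\le1-1/e+\zeta$ on acyclic workflows with $|P_i|\le2$ and $c_i=\varepsilon_i=1$.*

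*(b) It is NP-hard to distinguish $\mathcal R\ge1/2$ from $\mathcal R\le2^{-n^{1-\zeta}}$ on check systems with $|C_k|\le3$ and nonnegative tolerances.*

Both parts use checks of size at most three. The constant factor in Theorem 1 thus depends on the workflow structure of one check per service.

**The commitment law.** Let $B^*$ be the least total bonus achieving $\mathcal R\le\delta$ on a fixed workflow. Put

$$W_j=\sum_{i:\,j\in A_i}d_i,\qquad \Gamma=\sum_j\sqrt{\varepsilon_jW_j/d_j},\qquad \xi_j=\sqrt{\varepsilon_j/(d_jW_j)} .$$

**Corollary 4 (Commitment at high reliability).** *If $G$ is acyclic, $\varepsilon>0$ and $0<\delta<d_{\min}$, then*

$$B^*=\min\Big\{\sum_i\frac{\varepsilon_i+c_i\,x(A_i)}{d_ix_i}\ :\ x>0,\ \sum_jW_jx_j\le\delta\Big\}.$$

*This program is convex in $\log x$, and*

$$0\le B^*-\frac{\Gamma^2}{\delta}\le\sum_i\frac{c_i\,\xi(A_i)}{d_i\xi_i}.$$

The error bound does not depend on $\delta$, so $\Gamma^2$ is the exact leading constant as $\delta\to0$. For paths, a convex formulation and the lower bound are in Anonymous (2026, Appendix G).

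**Choosing the cuts.** The optimizer of Anonymous (2026) can need exponentially many subproblems on a single heterogeneous path. An arbitrarily small loss in commitment avoids this.

**Theorem 5 (Joint design).** *Let $G$ be an oriented forest, $\varepsilon>0$, $\delta\in(0,1)$ and $\eta\in(0,1]$. In time polynomial in the input size and $1/\eta$, one can find cuts and bonuses with $\mathcal R\le\delta$ and commitment at most $1+\eta$ times the optimum.*

## 6 Scope and outlook

All checks here are conjunctions, and costs are public. Redundant routes and dynamic routing are outside the model. Theorem 3(b) uses zero tolerances and one exponentially small tolerance. Theorem 3 concerns evaluating a given contract, and we do not determine the complexity of choosing cuts on general acyclic graphs.

## 7 Conclusion

The path formula extends to every workflow graph once failures are counted at their origins. Odd crowns are the only obstruction to exactness, and the possible loss matches the best factor achievable in polynomial time unless P = NP. For unrestricted conjunctive checks, the boundary of tractability lies between checks of size two and size three.

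## A Cited results and proof roadmap

Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves the design results. We use four published facts.

**Fact A** (Berge, 1972; Fulkerson et al., 1974; see Conforti et al., 2006). A 0/1 matrix is *balanced* if no square submatrix of odd order has exactly two ones in every row and column. If the rows of a balanced matrix are split into $M_1$ and $M_2$, then every vertex of $\{z:0\le z\le1,\ M_1z\le1,\ M_2z\ge1\}$ is integral.

**Fact B** (Petrank, 1994). For some $\gamma>0$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic.

**Fact C** (Raz, 1998). Fix $\gamma',\omega>0$ and a bound on the answer-set sizes. There is $r$ such that the $r$-fold parallel repetition of any two-prover one-round game with such answer sets and value at most $1-\gamma'$ has value at most $\omega$.

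**Fact D** (Garey et al., 1976). Given a graph with $m$ edges and a positive integer $K<m$, it is NP-hard to decide whether some cut has at least $K$ edges.

## B Workflow-risk proofs

### B.1 An upper bound and a family of equilibria

Call a set of services *closed* if it contains the prerequisites of its members. For live $i$, both $A_i$ and $A_i^-=\bigcup_{j\in P_i}A_j$ are closed sets of live services.

For live $i$, let $B_i$ be the event that $i$ shirks and all of $A_i^-$ works. If $S$ is a closed set of live services, choosing a topologically first shirker in $S$ shows that

$$\{\text{some member of }S\text{ shirks}\}=\bigcup_{j\in S}B_j.\tag{3}$$

**Lemma 6 (Origin bound).** *In every $\varepsilon$-CCE, $\Pr(B_i)\le x_i$ for all live $i$, and each check $i$ fails with probability at most $Q_i$.*

*Proof.* On $B_i$, switching on repairs check $i$ and harms no check, so it gains at least $y_i$. When a member of $A_i^-$ shirks, it gains at least $-c_i$. In the remaining case $i$ already works. By (3),

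$$y_i\Pr(B_i)\le\varepsilon_i+c_i\sum_{j\in A_i^-}\Pr(B_j).$$

Induction in topological order gives the first claim. The second follows from (3) and $C_i\subseteq A_i$ for live $i$, and is trivial for lost $i$. ∎

Let $Z$ be a random set of live services, and write $\phi(S)=\Pr(Z\cap S\ne\emptyset)$. In the *play induced by $Z$*, service $i$ works exactly when it is live and $Z\cap A_i=\emptyset$.

**Lemma 7 (Induced equilibria).** *In induced play, check $i$ fails exactly when $i$ shirks. The play is an $\varepsilon$-CCE if every live $i$ satisfies*

$$y_i\big(\phi(A_i)-\phi(A_i^-)\big)\le\varepsilon_i+c_i\,\phi(A_i^-).\tag{4}$$

*Proof.* The working set is closed, which gives the first claim. A working service is live and its check succeeds. Switching off therefore loses it at least $y_i>0$.

If $i$ shirks, so do all its out-neighbors, and switching on can repair only check $i$. The gain is $y_i$ if all of $P_i$ works, and $-c_i$ otherwise. A lost service has $y_i\le0$ or a lost prerequisite, so its gain is never positive. For live $i$, the expected gain is $y_i(\phi(A_i)-\phi(A_i^-))-c_i\phi(A_i^-)$. ∎

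### B.2 Proof of Theorem 1

**Part (a).** Lemma 6 gives $\mathcal R\le\widehat{\mathcal R}$. For the lower bound, put each live $j$ into $Z$ independently with probability $1-e^{-x_j}$. Then $\phi(S)=1-e^{-x(S)}$ for sets of live services. With $t=x(A_i^-)$, the left side of (4) is

$$y_ie^{-t}(1-e^{-x_i})\le e^{-t}y_ix_i=e^{-t}(\varepsilon_i+c_it)\le\varepsilon_i+c_i(1-e^{-t}).$$

The last step uses $1+t\le e^t$. So the induced play is an $\varepsilon$-CCE with risk $\sum_id_i(1-e^{-X_i})$. Finally, $1-e^{-X}\ge(1-1/e)\min\{1,X\}$ by concavity and monotonicity.

**Part (b), exactness.** Form the 0/1 matrix whose columns are the live services and whose rows are the sets $A_i$ and $A_i^-$ for live $i$. We claim that it is balanced when $G$ has no odd crown.

Suppose not. A violating submatrix splits into cycles, one of which has odd order $k\ge3$. So there are columns $J=\{j_1,\dots,j_k\}$ and rows $S_s\in\{A_{i_s},A_{i_s}^-\}$ with $S_s\cap J=\{j_s,j_{s+1}\}$.

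For $t\ne u$, one of these rows contains $j_u$ but not $j_t$. Rows are closed, so $j_t\notin A_{j_u}$. Since $A_{i_s}$ contains two members of $J$, it follows that $i_s\notin J$. Hence $A_{i_s}\cap J=S_s\cap J$ for every $s$. This is an odd crown, which proves the claim.

Now impose $z(S)\le1$ on the rows with $x(S)\le1$, and $z(S)\ge1$ on the other rows. The point $z_j=\min\{1,x_j\}$ satisfies these constraints. By Fact A, it is the marginal vector of a random set $Z$ whose indicator always satisfies them.

On a row of the first kind, $|Z\cap S|\le1$, so $\phi(S)=x(S)$. On the other rows, $\phi(S)=1$. Thus $\phi(S)=\min\{1,x(S)\}$ on every row.

If $x(A_i^-)\ge1$, the left side of (4) is zero. Otherwise it is at most $y_ix_i=\varepsilon_i+c_i\phi(A_i^-)$. Lemma 7 gives an $\varepsilon$-CCE in which every check $i$ fails with probability $Q_i$.

**Part (b), converse.** Take an odd crown, let $J=\{j_1,\dots,j_k\}$, and choose $0<\eta<1/(n(k+1))$. Use (2) to realize $x_j=1/2$ on $J$ and $x_j=\eta$ elsewhere. Then $Q_{i_s}=1$ for all $s$.

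Suppose $\mathcal R=\widehat{\mathcal R}$. The weights are positive, so a maximizing equilibrium attains every check bound of Lemma 6. In particular, all checks $i_s$ fail almost surely.

With probability at least $1-n\eta$, no $B_j$ with $j\notin J$ occurs. In that case (3) forces $B_{j_s}$ or $B_{j_{s+1}}$ for every $s$. As $k$ is odd, at least $(k+1)/2$ of the events $B_{j_t}$ then occur. This gives the contradiction

$$\frac k2\ge\sum_t\Pr(B_{j_t})\ge(1-n\eta)\frac{k+1}2>\frac k2 .$$

**Part (c).** If $T$ contains a lost service, use $Z=\emptyset$ in Lemma 7. Otherwise $S=\bigcup_{i\in T}A_i$ is a closed set of live services, and the upper bound follows from (3) and Lemma 6.

Put $\lambda=1/\max\{1,x(S)\}$. Let $Z=\{j\}$ with probability $\lambda x_j$ for each $j\in S$, and let $Z=\emptyset$ otherwise. For $i\in S$, the left side of (4) equals $\lambda\varepsilon_i+c_i\phi(A_i^-)$. For live $i\notin S$, it is zero. So the induced play is an $\varepsilon$-CCE. Some check in $T$ fails exactly when $Z\ne\emptyset$, which has probability $\min\{1,x(S)\}$.

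**Part (d).** Apply (c) with $T=[n]$. If $x([n])\ge1$, there is an equilibrium in which some check always fails, so $\mathcal R\ge d_{\min}$. Otherwise all services are live and $\lambda=1$. The equilibrium just constructed then fails each check $i$ with probability $X_i=Q_i$. ∎

### B.3 Graphs without odd crowns

Given a crown, choose directed paths from $j_s$ to $i_s$ and from $j_{s+1}$ to $i_s$ for each $s$. If a chosen path from $j$ to $i$ meets one from $j'$ to $i'$, then $j\in A_{i'}$ and $j'\in A_i$. Since $k\ge3$, this forces $j=j'$ or $i=i'$. The intersection graph of the paths is thus a chordless $2k$-cycle. Intersection graphs of subtrees of a forest are chordal, so $G$ is not an oriented forest.

In an acyclic graph, the only comparabilities among $j_1,j_2,i_1,i_2$ are $j_1\prec i_1$, $j_2\prec i_1$ and $j_2\prec i_2$. This is the induced "N" that series-parallel orders exclude.

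## C Pairwise-check proof

Call $q\in[0,1]^n$ *admissible* if $g_i(q)\le\varepsilon_i$ for all $i$.

**Computing the greatest element.** We use a sweep in the style of Dijkstra's algorithm. Maintain a set $F$ of services whose levels $\bar q_j$ are fixed, initially empty. For $i\notin F$, let

$$h_i(t)=(b_iw_i-c_i)t+b_i\sum_{j\in F}w_{ij}(t-\bar q_j)^+ .$$

This function is convex and vanishes at zero. Hence $\{t\in[0,1]:h_i(t)\le\varepsilon_i\}$ is an interval $[0,\tau_i]$. Choose $i\notin F$ with least $\tau_i$, set $\bar q_i=\tau_i$, add $i$ to $F$, and repeat.

Adding $i$ leaves the remaining functions unchanged on $[0,\bar q_i]$. Levels are therefore fixed in nondecreasing order. With $h_i$ taken at the moment $i$ is chosen, this gives $g_i(\bar q)=h_i(\bar q_i)\le\varepsilon_i$. So $\bar q$ is admissible.

If $q$ is admissible and $q_j\le\bar q_j$ on $F$, then $h_i(q_i)\le g_i(q)\le\varepsilon_i$, so $q_i\le\tau_i$. By induction, $q\le\bar q$.

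Each $h_i$ is affine above the last fixed level. Every two-service check therefore causes one constant-time update of a key $\tau_i$, and a heap gives the stated bound.

**Attainment.** Let $L=\{i:\bar q_i<1\}$ and take $i\in L$. Raising $\bar q_i$ slightly increases no $g_j$ with $j\neq i$. It changes $g_i$ at the rate

$$s_i=b_iw_i-c_i+b_i\sum_{j:\,\bar q_j\le\bar q_i}w_{ij}.$$

Maximality forces $g_i(\bar q)=\varepsilon_i$ and $s_i>0$. In particular $b_i>0$.

Let $\mu^*$ be the threshold distribution in the theorem. Under $\mu^*$, switching on gains exactly $g_i(\bar q)\le\varepsilon_i$ in expectation. Whenever $i$ works, we have $i\in L$, and every $j$ with $\bar q_j\le\bar q_i$ works too. Switching off then loses at least $s_i>0$. So $\mu^*$ is an $\varepsilon$-CCE, and its risk is the stated expression.

**Optimality.** Let $\mu$ be any $\varepsilon$-CCE, and put $q_i=\Pr_\mu(a_i=0)$. The switch-on constraint reads

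$$b_i\,\mathbb E_\mu\Big[(1-a_i)\Big(w_i+\sum_jw_{ij}a_j\Big)\Big]\le\varepsilon_i+c_iq_i.\tag{5}$$

Since $\Pr(a_i=0,a_j=1)\ge(q_i-q_j)^+$, the vector $q$ is admissible. Hence $q\le\bar q$.

Let $p_L$ be the sum of the terms of $p$ involving only members of $L$. For $i\in L$, put $D_i(a)=(1-a_i)(w_i+\sum_{j\in L}w_{ij}a_j)$. Expanding each $1-a_ia_j$ gives

$$p_L(\mathbf 1)-p_L(a)=\sum_{i\in L}D_i(a)+\sum_{i<j,\ i,j\in L}w_{ij}(1-a_i)(1-a_j).\tag{6}$$

Every term on the right has at least as large an expectation under $\mu^*$ as under $\mu$. For the first sum, (5) gives

$$b_i\mathbb E_\mu D_i\le\varepsilon_i+c_i\bar q_i=b_i\mathbb E_{\mu^*}D_i .$$

The equality holds because $g_i(\bar q)=\varepsilon_i$ and services outside $L$ never work under $\mu^*$. For the second sum, $\Pr_\mu(a_i=a_j=0)\le\min\{\bar q_i,\bar q_j\}$, with equality for $\mu^*$.

By (6), $\mathbb E_\mu p\ge\mathbb E_\mu p_L\ge\mathbb E_{\mu^*}p_L=\mathbb E_{\mu^*}p$. This proves Theorem 2. ∎

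## D Hardness proofs

### D.1 Two prerequisites per service

The next lemma is a coverage form of the hardness in Babichenko and Barman (2016), and we claim no novelty for it. We prove the form we need using the construction of Feige (1998) and the coloring symmetry of Feige et al. (2002).

**Lemma 8 (Coverage with given marginals).** *Fix $0<\eta<1/e$. Given a finite ground set, a rational $\alpha\in(0,1)$, and an explicit distribution of subsets $N$ of size at least two, it is NP-hard to distinguish:*

- *Yes: some random set $Z$ with all marginals $\alpha$ always meets every $N$ in the support.*
- *No: every random set $Z$, independent of $N$ and with marginals at most $\alpha$, has $\Pr(Z\cap N\ne\emptyset)\le1-1/e+\eta$.*

*Proof.* Take a graph from Fact B. Send a uniform edge to one prover and a uniform endpoint of it to the other. The first answers with one of the six proper colorings of the edge, and the second with a color. They win if they agree at the endpoint. In the No case the value is at most $1-\gamma/2$.

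Choose $k$ with $(1-1/k)^k\ge1/e-\eta/3$, and put $M=3k/\eta$. By Fact C, a constant number $r$ of repetitions makes the No value at most $\omega=\eta/(3k^2M^2)$. Write $f$ for an $r$-tuple of edges and $v$ for a tuple of their endpoints. Write $\pi_{fv}(\sigma)\in[3]^r$ for the colors that an answer $\sigma$ to $f$ gives to $v$.

The ground set consists of all pairs $(f,\sigma)$, and $\alpha=6^{-r}$. To sample $N$, draw $v$ as in the game, then $f_1,\dots,f_k$ independently given $v$, and then a uniform map $h:[3]^r\to[k]$. Set

$$N=\{(f_t,\sigma):t\in[k],\ h(\pi_{f_tv}(\sigma))=t\}.$$

The support has polynomial size. Each $\pi_{fv}$ is onto and $2^r$-to-one, so $|N|\ge2$.

In the Yes case, take a proper coloring and permute its colors uniformly and independently in each of the $r$ coordinates. Let $Z$ contain the resulting answer to each $f$. All marginals equal $6^{-r}$. If $v$ receives the colors $\beta$, then the answer to $f_{h(\beta)}$ lies in $N$.

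In the No case, let $Z_f=\{\sigma:(f,\sigma)\in Z\}$, so that $\mathbb E|Z_f|\le1$. Put $Y_t=\pi_{f_tv}(Z_{f_t})$ and $\ell=\sum_t|Z_{f_t}|$. When the $Y_t$ are pairwise disjoint, the probability over $h$ that $Z$ meets $N$ is at most $1-(1-1/k)^\ell$. Since $\mathbb E\ell\le k$, Jensen's inequality bounds the expectation of this quantity by $1-(1-1/k)^k$.

It remains to bound the probability of an overlap. Some $|Z_{f_t}|$ exceeds $M$ with probability at most $k/M$. Fix $Z$ and $s\ne t$. Let $\vartheta$ be the probability that $|Z_{f_s}|,|Z_{f_t}|\le M$ and $Y_s\cap Y_t\neq\emptyset$.

Let the first prover answer uniformly from $Z_f$. Let the second sample $f'$ given $v$ and project a uniform member of $Z_{f'}$. Either answers arbitrarily if its list is empty. They win with probability at least $\vartheta/M^2$, so $\vartheta\le M^2\omega$. Altogether,

$$\Pr(Z\cap N\ne\emptyset)\le1-(1-1/k)^k+k/M+k^2M^2\omega\le1-1/e+\eta.\qquad∎$$

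**Proof of Theorem 3(a).** Apply Lemma 8 with $\eta=\zeta/3$. Make each ground element a *root*, a service without prerequisites. For each $N$ in the support, add a chain of $|N|-1$ *gate* services. The first gate requires two elements of $N$. Each later gate requires the preceding gate and the next element.

Give the last gate of $N$ weight $(1-\eta)\Pr(N)$. Spread the remaining weight $\eta$ evenly over the services that are not last gates. Set $c_i=\varepsilon_i=1$, and use (2) to realize $x_i=\alpha$ on roots and $x_i=\eta/n$ on gates.

In the Yes case, use the given $Z$ in Lemma 7. Condition (4) is an equality at roots, and its left side is zero at gates. Every last gate always fails, so $\mathcal R\ge1-\eta$.

In the No case, take any $\varepsilon$-CCE, and let $Z$ be the set of shirking roots. By Lemma 6, its marginals are at most $\alpha$. Also, the probability that $B_j$ occurs for some gate $j$ is at most $\eta$. Outside that event, (3) shows that the last check of $N$ fails only if $Z$ meets $N$. Hence $\mathcal R\le\eta+\eta+(1-1/e+\eta)$. ∎

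### D.2 Three-service checks

We chain copies of a Max-Cut gadget. Each copy can triple the probability of failure if a large cut exists, and falls slightly short otherwise.

**Construction.** Take an instance of Fact D with $\nu$ vertices and $m$ edges. Put $\kappa=K/m$, $c=(1-\kappa)/3$ and $T=\lceil(30\nu m)^{1/\zeta}\rceil$. For a vertex set $S$, let $\operatorname{cov}(S)$ and $\operatorname{cut}(S)$ be the fractions of edges with at least one and with exactly one end in $S$. Then

$$2\operatorname{cov}(S)=\operatorname{cut}(S)+\frac1m\sum_{v\in S}\deg v.\tag{7}$$

The services are hubs $s_0,\dots,s_T$ and a copy $v^t$ of each vertex $v$ for each $t\in[T]$. So $n=1+T(\nu+1)$. Each check has one owner, as follows.

| Service | Checks owned | Bonus × total weight owned | Cost | Tolerance |
|---|---|---|---|---|
| $s_0$ | $\{s_0\}$ | 2 | 1 | $3^{-T}$ |
| $v^t$ | $\{s_{t-1},v^t\}$ | 2 | 1 | 0 |
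| $s_t$, $t\ge1$ | $\{u^t,v^t,s_t\}$ for each edge $uv$ | 1 | $c$ | 0 |

Hub $s_T$ owns total weight $1/2$, and the other services own equal shares of the rest. Checks with the same owner have equal weight. The instance has polynomial size.

**A large cut exists.** Suppose $\operatorname{cut}(S)\ge\kappa$. Draw $\theta$ uniformly from $[0,1)$, and let $s_t$ shirk when $\theta<3^{t-T}$. With $q=3^{t-1-T}$, the shirking copies in stage $t$ are:

- all of them if $\theta<q$;
- those of $S$ if $q\le\theta<2q$;
- those of the complement $\bar S$ if $2q\le\theta<3q$;
- none otherwise.

When a service shirks, the owner of every check containing it shirks. Switching on therefore affects only the checks that it owns. The expected gain is $3^{-T}$ for $s_0$, and $q-q=0$ for $v^t$. For $s_t$ with $t\ge1$, it is

$$q\big(2-\operatorname{cov}(S)-\operatorname{cov}(\bar S)\big)-3qc=q\big(\kappa-\operatorname{cut}(S)\big)\le0 .$$

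When a service works, all checks that it owns succeed, so switching off loses utility. The play is thus an $\varepsilon$-CCE. Hub $s_T$ always shirks, so $\mathcal R\ge1/2$.

**No large cut exists.** Now $\operatorname{cut}(S)\le\kappa-1/m$ for all $S$. Take any $\varepsilon$-CCE. Let $F_t$ be the event that $s_t$ shirks, and let $q_t=\Pr(F_t)$. Ignoring checks that a service does not own can only lower its gain from switching on. The constraints of $s_0$ and $v^t$ therefore give

$$q_0\le3^{-T},\qquad \Pr(\{v^t\text{ shirks}\}\setminus F_{t-1})\le q_{t-1}.$$

Let $D=F_t\setminus F_{t-1}$, and let $S$ be the set of vertices whose stage-$t$ copies shirk. By (7),

$$\mathbb E[\mathbf 1_D\operatorname{cov}(S)]\le q_{t-1}+\tfrac12(\kappa-1/m)\Pr(D).$$

Switching on gains $s_t$ at least $1-\operatorname{cov}(S)-c$ on $D$, at least $-c$ on $F_{t-1}$, and zero elsewhere. Using $\kappa=1-3c$, its constraint gives

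$$\tfrac12(1+c+1/m)\Pr(D)\le(1+c)\,q_{t-1}.$$

Since $m(1+c)+1\le3m$, we get $\Pr(D)\le2q_{t-1}(1-\frac1{3m})$. Hence $q_t\le3(1-\frac2{9m})\,q_{t-1}$.

This multiplier exceeds one, so every $q_t$ is at most $(1-\frac2{9m})^T\le\psi:=e^{-2T/(9m)}$. Each vertex copy shirks with probability at most $2\psi$, so each check fails with probability at most $5\psi$.

Finally, $n^{1-\zeta}\le3\nu T^{1-\zeta}\le T/(10m)$ and $T/m\ge30$. It follows that $\mathcal R\le5\psi\le2^{-n^{1-\zeta}}$, which proves Theorem 3(b). ∎

## E Design proofs

### E.1 Proof of Corollary 4

By Theorem 1(a) and (d), a bonus vector is feasible exactly when $\widehat{\mathcal R}\le\delta$. Since $\delta<d_{\min}$, this holds exactly when all services are live and $\sum_id_iX_i=\sum_jW_jx_j\le\delta$. Equation (2) now gives the program.

The minimum is attained because the feasible set is bounded and the objective diverges as any $x_i\to0$. The objective and the constraint are positive sums of exponentials of linear functions of $\log x$, and hence convex.

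Cauchy–Schwarz gives $\big(\sum_i\varepsilon_i/(d_ix_i)\big)\big(\sum_iW_ix_i\big)\ge\Gamma^2$, which is the lower bound. The feasible point $x=\delta\xi/\Gamma$ gives the upper bound. ∎

### E.2 Proof of Theorem 5

Cutting edges leaves an oriented forest, so $\mathcal R=\widehat{\mathcal R}$ for every design. For $\varepsilon>0$ this risk is continuous in $b$, since $x_i\to\infty$ as $y_i\downarrow0$. An optimal design therefore exists. Call its commitment OPT.

**An exact local formulation.** Order the edges entering each service $i$. Introduce variables $q_i$ and $\sigma_{i,1},\dots,\sigma_{i,|P_i|}$ in $[0,1]$. Put $\sigma_{i,0}=0$ and $\sigma_i=\sigma_{i,|P_i|}$. There are $N\le2n$ variables, and we associate one cost term with each.

- Let $j\to i$ be the $l$-th edge entering $i$. The term of $\sigma_{i,l}$ is $0$ if $\sigma_{i,l}\ge\min\{1,\sigma_{i,l-1}+q_j\}$, and the edge is then kept. Failing that, it is $\rho_{ji}$ if $\sigma_{i,l}\ge\sigma_{i,l-1}$, and the edge is then cut. Otherwise it is infinite.
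- The term of $q_i$ is the bonus $b_i$. It is $0$ if $q_i=1$. It is $(\varepsilon_i+c_iq_i)/(d_i(q_i-\sigma_i))$ if $\sigma_i<q_i<1$. Otherwise it is infinite.

An assignment of finite cost defines a design with $Q_i\le q_i$ for all $i$. To see this, induct in topological order and suppose $q_i<1$. Then $\sigma_i<1$, and $\sigma_i$ is at least the sum of $q_j$ over the kept prerequisites. Hence $x(A_i^-)\le\sigma_i$. Also $y_i=(\varepsilon_i+c_i\sigma_i)/(q_i-\sigma_i)>0$. So (1) gives $x_i\le q_i-\sigma_i$, and $X_i\le q_i$.

Conversely, given a design, set $q_i=Q_i$. Let the $\sigma_{i,l}$ be the partial sums of $Q_j$ over kept edges, truncated at one. This assignment costs no more than the design. Thus OPT is the least cost of an assignment with $\sum_id_iq_i\le\delta$.

**Bounding the range.** Let $U$ be the commitment of the uncut design obtained from (2) with $x_i=\delta/n$. It is feasible, so $\mathrm{OPT}\le U$. Every feasible assignment has some $q_i<1$, so $\mathrm{OPT}\ge c_{\min}:=\min_ic_i$.

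Take the assignment of an optimal design. If $q_i<1$, then $U\ge b_i\ge\varepsilon_i/q_i$. Every nonzero variable is therefore at least $q_*=\min\{1,\min_i\varepsilon_i/U\}$.

**Rounding.** List the variables as $z_1,\dots,z_N$, each after the other variables in its own term. Put $r=1+\eta/(2N)$. Keep the values $0$ and $1$, and replace each other $z_l$ by

$$\tilde z_l=r^{\lfloor\log_rz_l\rfloor-(N-l)} .$$

Then $\tilde z_l/z_l\in(r^{l-N-1},r^{l-N}]$. Among the changed variables, earlier ones shrink by a larger factor than later ones, and none shrinks by more than $r^N$.

The risk constraint is preserved because no value increases. An edge inequality with left side $1$ remains true. If its left side is below $1$, so are all variables on its right side. They are zero or shrink by more, so the inequality again remains true.

A nonzero bonus equals

$$\frac{\varepsilon_i/q_i+c_i}{d_i(1-\sigma_i/q_i)} .$$

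The ratio $\sigma_i/q_i$ does not increase, so the bonus grows by a factor of at most $r^N\le1+\eta$.

Hence some feasible assignment of cost at most $(1+\eta)\mathrm{OPT}$ uses only $0$ and powers of $r$ in $[r^{-N}q_*,1]$. This grid has polynomial size, and its elements have polynomial bit length.

**Dynamic programming.** Try each $C=2^tc_{\min}\le2U$ for integers $t\ge0$. One choice satisfies $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. Round each cost term up to a multiple of $\eta C/N$, and allow at most $3N/\eta$ such units in total.

The bipartite incidence graph of variables and terms is a forest. Indeed, those belonging to one service form a path, and each edge of $G$ adds one link between two such paths. Every term involves at most three variables.

Root this forest at variables. For each subtree, each grid value of the variable that connects it to the rest, and each integer budget, store the least contribution to $\sum_id_iq_i$. Merging children one at a time computes all entries exactly in polynomial time. Components are merged in the same way.

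For each $C$, take an assignment of least rounded cost with $\sum_id_iq_i\le\delta$, if one exists. Return the cheapest resulting design. It meets the risk target. For the correct $C$, the grid assignment above has rounded cost at most

$$(1+\eta)\mathrm{OPT}+\eta C\le\min\{3C,\ (1+3\eta)\mathrm{OPT}\}.$$

Running the algorithm with $\eta/3$ in place of $\eta$ proves the theorem. ∎
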